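# Spectral Sparsification of Shortest-Path Metrics and Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph with $n$ vertices and $m$ edges defines a second, complete graph, in which each pair of vertices is weighted by a function of its shortest-path distance. Quanrud showed that complete geometric graphs can be spectrally sparsified in nearly linear time when individual distances are cheap to evaluate. Shortest-path distances are not known to be cheap. We ask whether one can build a sparsifier without learning the distances along its edges.

We show that one can. For any metric, $O(\log(n)/\epsilon^2)$ single-source distance computations suffice to construct a $(1\pm\epsilon)$-spectral sparsifier, and this number is optimal. For any smooth kernel of a shortest-path metric, monotone or not, we construct a $(1\pm\epsilon)$-spectral sparsifier in $\tilde O(m/\epsilon^2+n/\epsilon^4)$ randomized time. Both algorithms choose their edges at random and then fit nonnegative weights to a low-rank model of the distances.

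## 1 Introduction

Quanrud [23] gave nearly linear time spectral sparsifiers for two kinds of implicit complete graph: metrics with a point-to-point oracle, and smooth kernels on Euclidean point sets. Both algorithms sample about $n$ pairs according to estimates of their importance, and then look up the weight of each sampled pair.

Neither setting includes the shortest-path metric of a sparse graph. Here the cheap operation is a **single-source query**, which returns all distances from one vertex. Looking up a sample of pairs in this way means querying a vertex cover of the sample, and no choice of sampling probabilities makes that cover small.

**Proposition 1.1.** *Every vertex cover of a $(1\pm\epsilon)$-spectral approximation of the uniform metric has at least $\frac{1-\epsilon}{1+\epsilon}(n-1)$ vertices.*

*Proof.* Let $Q\neq V$ be a vertex cover. The weight of the cut around $Q$ equals the sum of the degrees outside $Q$. Cuts and degrees are preserved, so $(1-\epsilon)(n-1)(n-|Q|)\le(1+\epsilon)|Q|(n-|Q|)$. ∎

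An algorithm that makes few queries must therefore output edges whose lengths it has never measured. We ask whether it can weight those edges well enough to preserve the whole Laplacian, and whether it can do so in nearly linear time.

### 1.1 Metrics

Chechik, Cohen, and Kaplan [8] showed that $O(\log(n)/\epsilon^2)$ single-source queries give $(1\pm\epsilon)$-approximations to all the degrees of a metric. This is the diagonal of the Laplacian.

For the entire Laplacian, one can combine [23] with an approximate distance oracle. The oracle of Thorup and Zwick [28] takes $O(kmn^{1/k})$ time to build and loses a factor of $2k-1$. Oracles of stretch $1+\epsilon$ for sparse graphs [3] lead to a running time of $n^{2-\Theta(\epsilon)}$, and we know of no better bound for small constant $\epsilon$. Abboud, Bringmann, Khoury, and Zamir [1] gave conditional superlinear lower bounds for approximating $m$ prescribed distances within any constant factor.

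### 1.2 Kernels

Following Backurs, Charikar, Indyk, and Siminelakis [6], for $\beta,t\ge1$ we call $f:\mathbb R_{>0}\to\mathbb R_{>0}$ **$(\beta,t)$-smooth** if
$$f(a)\le\beta\max\{a/b,\,b/a\}^t f(b)\qquad\text{for all }a,b>0.$$
The **kernel graph** $G_\kappa$ is the complete graph with weights $\kappa(u,v)=f(d(u,v))$. Examples are $a^{t}$, $a^{-t}$, and $1/(1+a^2)$.

For Euclidean distances, sparsifiers of such graphs were given in [23] and by Alman, Chu, Schild, and Song [4]. For shortest-path distances and decreasing $f$, the degrees can be estimated in nearly linear time [12]. Fast multiplication by the kernel matrix has been studied on trees [26] and on graphs of bounded genus [10], and [18] develops a hierarchical approximation for large networks. These works on shortest-path kernels do not construct sparsifiers.

### 1.3 Algorithms and results

#### 1.3.1 Spectral sparsification of metrics

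Our first result is that the number of queries used in [8] for the diagonal is enough for the whole Laplacian.

**Theorem 1.2.** *Let $d$ be a metric on $n$ points. With $O(\log(n)/\epsilon^2)$ single-source queries and $O(n\log^2(n)/\epsilon^4)$ additional time, one can compute a graph with $O(n\log(n)/\epsilon^2)$ edges that, with high probability, is a $(1\pm\epsilon)$-spectral approximation of the complete graph weighted by $d$.*

This applies to shortest paths in undirected graphs and to round-trip distances in strongly connected directed graphs. The query bound is tight, including the logarithm.

**Theorem 1.3.** *Let $n$ be even and sufficiently large, and let $n^{-1/4}\le\epsilon\le1/32$. Any algorithm that returns a $(1\pm\epsilon)$-spectral approximation of every $n$-point metric with probability $2/3$ makes $\Omega(\log(n)/\epsilon^2)$ single-source queries in the worst case.*

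#### 1.3.2 Spectral sparsification of kernels

A kernel such as $1/d$ depends on local structure throughout the graph, which a few sources cannot see. We instead run many searches inside small clusters. Let $\Phi$ be the ratio of the largest distance to the smallest, and let $\ell=1+\lceil\log_2\Phi\rceil$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $\Phi$, and $1/\epsilon$.

**Theorem 1.4.** *Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges, and positive edge lengths, and let $f$ be $(\beta,t)$-smooth. With high probability, one can compute a $(1\pm\epsilon)$-spectral approximation of $G_\kappa$ with $O(n\log(n)/\epsilon^2)$ edges in time*
$$\beta^{O(1)}\left(2+\frac{\log(\beta\ell/\epsilon)}{t}\right)^{O(t)}\cdot\tilde O\left(\frac m{\epsilon^2}+\frac n{\epsilon^4}\right).$$

For fixed $\beta$ and $t$, this is $\tilde O(m/\epsilon^2+n/\epsilon^4)$. For fixed $\beta$ and $\epsilon$, it is $2^{O(t)}\tilde O(m)$, since $(1+y/t)^t\le e^y$. This matches the dependence on $t$ in the Euclidean algorithm of [23], and it is necessary under the Strong Exponential Time Hypothesis (Section 5.3). We do not know whether the $\epsilon^{-4}$ term can be reduced to $\epsilon^{-2}$.

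#### 1.3.3 Fitting edge weights

Both algorithms rest on a theorem about arbitrary bounded matrices.

**Theorem 1.5.** *Let $A\in[0,1]^{X\times Y}$, where $N=\max\{|X|,|Y|\}\le2n$, and let $\delta\in(0,1)$. By reading $O(\log(n)/\delta^2)$ rows and columns of $A$, and in $O(N\log^2(n)/\delta^4)$ additional time, one can compute a nonnegative matrix $M$ with $O(N\log(n)/\delta^2)$ nonzeros such that, with high probability, for all $x\in\mathbb R^X$ and $y\in\mathbb R^Y$,*
$$\Big|\sum_{u,v}(A_{uv}-M_{uv})(x_u-y_v)^2\Big|\le\delta\sum_{u,v}(x_u-y_v)^2.\tag{1}$$

There are two familiar ways to approximate $A$. Sampling entries gives a sparse nonnegative matrix $M^*$, whose values we cannot afford to read. Sampling rows and columns gives a low-rank matrix $\hat A$, which we can compute but which is dense and may have negative entries.

We search among the nonnegative matrices supported on the sampled entries. Whenever the current matrix is far from $\hat A$, the discrepancy gives a step that brings it closer to the unknown $M^*$. Only $O(1/\delta^2)$ such steps can occur.

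### 1.4 Applications

For $f(a)=a$, the Laplacian of $G_\kappa$ is the distance Laplacian [5]. For $f(a)=a^{-2}$, it is the system matrix of stress majorization in graph drawing [17]. For $f(a)=a^{-t}$, it governs Lévy flights on networks [24].

Our sparsifiers preserve all cuts, eigenvalues, and effective resistances of these dense graphs to within $1\pm O(\epsilon)$. Solving a Laplacian system in the sparsifier solves the dense system to relative error $O(\epsilon)$ in the energy norm. Since the output is an ordinary weighted graph, flow and partitioning algorithms apply to it directly.

### 1.5 Additional related work

Several of our tools are adapted from elsewhere. Reconstruction from sampled rows and columns is known as CUR or skeleton decomposition [9, 14], and Lemma 3.1 is a ridge leverage score argument in the style of [13]. Entrywise sampling is due to Achlioptas and McSherry [2]. The fitting loop follows the potential argument of Frieze and Kannan [16], with clipping as in Trevisan, Tulsiani, and Vadhan [29]. We run it on a sparse random support and in the operator norm. Jambulapati et al. [19] also recover graphs from indirect access to a Laplacian, in $\tilde O(n^2)$ time for constant accuracy.

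Cloning points to make a metric dense is an idea of Fernandez de la Vega and Kenyon [15]. The constant spectral gap of metrics is known [7] and is closely related to the resistance bound of [23]. Our clustering is a variant of that of Miller, Peng, and Xu [22], analyzed through local growth rates as in [21]. Lemma 5.1 uses the two-edge detours of [23, Lemma 4.7].

### 1.6 Organization

Section 2 collects standard facts, and Section 3 proves Theorem 1.5. Section 4 treats metrics and Section 5 treats kernels. The last two sections are independent of each other.

## 2 Preliminaries

The **Laplacian** of a graph with nonnegative weights $w$ is given by $\langle x,Lx\rangle=\sum_{\{u,v\}}w(u,v)(x_u-x_v)^2$. A graph $H$ is a **$(1\pm\epsilon)$-spectral approximation** of it if $(1-\epsilon)L\preceq L_H\preceq(1+\epsilon)L$. Here $0<\epsilon<1$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(u,r)$ for a closed ball. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. Real arithmetic, sampling from standard distributions, and evaluating $f$ take unit time.

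**Fact 2.1** (Matrix Chernoff [30]). *Let $Z_i$ be independent positive semidefinite $D\times D$ matrices with $\|Z_i\|\le\rho$ and $\sum_i\mathrm E Z_i=I$. Then $\frac12I\preceq\sum_iZ_i\preceq\frac32I$ with probability at least $1-2De^{-1/(12\rho)}$.*

**Fact 2.2** (Matrix Bernstein [30]). *Let $Z_i$ be independent mean-zero $N\times N$ matrices with $\|Z_i\|\le\rho$. Suppose $\sum_i\mathrm EZ_iZ_i^T$ and $\sum_i\mathrm EZ_i^TZ_i$ have norm at most $\sigma^2$. Then $\mathrm P[\|\sum_iZ_i\|\ge a]\le2N\exp(-a^2/(2\sigma^2+2\rho a/3))$.*

**Fact 2.3** (Cheeger's inequality [11]). *Suppose every cut has weight at least $\phi$ times the smaller of the total degrees of its two sides. If $\sum_u\deg(u)x_u=0$, then $\langle x,Lx\rangle\ge\frac{\phi^2}2\sum_u\deg(u)x_u^2$.*

**Fact 2.4** (Power method [20]). *For a matrix $R$ of dimension $O(n)$, one can use $O(\log n)$ multiplications by $R$ and $R^T$ to find unit vectors with $\langle x,Ry\rangle\ge\|R\|/2$, with high probability.*

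**Fact 2.5** (Spielman and Srivastava [27]). *Given an explicit graph with $m'$ edges and ratio $\omega$ between its largest and smallest weights, one can compute with high probability a $(1\pm\epsilon)$-spectral approximation with $O(n\log(n)/\epsilon^2)$ edges in $\tilde O(m'\log(2\omega)/\epsilon^2)$ time.*

## 3 Fitting edge weights

In this section we prove Theorem 1.5.

We first reduce to square matrices. Suppose $|X|<|Y|=N$; the other case is symmetric. Let $q=\lfloor N/|X|\rfloor$. Replace each row $u$ by $q_u\in\{q,q+1\}$ copies, each scaled by $q/q_u$, so that there are $N$ rows in all. Given a fit to this matrix, add up the copies of each row and divide by $q$. Since $q_u\le2q$, the error parameter in (1) at most doubles. So it suffices to achieve error $\delta/2$ for $N\times N$ matrices.

Let $\eta=\delta/54$ and $k=\lceil c_0\log(n)/\eta^2\rceil$, where $c_0$ is a large constant. If $N\le k$, we read all of $A$ and return it. Assume from now on that $N>k$, and set
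$$p=k/N,\qquad\lambda=\eta^2N^2,\qquad h=\lceil\eta^2N\rceil\le2\eta^2N.$$

### 3.1 Algorithm

Sample $k$ columns and $k$ rows, uniformly and independently with replacement. Let $C$ be the $N\times k$ matrix of sampled columns, scaled by $\sqrt{N/k}$. Let $S$ be the $k\times N$ matrix that selects the sampled rows and scales them by $\sqrt{N/k}$. With $W=SC$, define
$$\hat A=C\,(W^TW+\lambda I)^{-1}W^T\,SA.$$
We store $\hat A$ in this factored form.

A **line** is a row or a column. We estimate the sum of each row of $A$ by $N/k$ times its sum over the sampled columns, and symmetrically for columns. By Hoeffding's inequality, with high probability every estimate has error at most $\eta N$. Nothing else is read from $A$.

Let $\Omega$ contain each position $(u,v)$ independently with probability $p$. To **clip** a matrix supported on $\Omega$ is to move each entry to the nearest point of $[0,1/p]$. The fitting loop is given in Figure 1.

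```
fit(A, δ)
1. M ← 0
2. repeat
   A. while the sum of some line of M differs from its estimate
      by more than 3ηN
      i.  D ← ±1 on the positions of Ω in that line, 0 elsewhere
          (+1 if the sum is too large, −1 if it is too small)
      ii. M ← clip(M − (ηN/(2k))·D)                // line step
   B. apply the power method to M − Â, obtaining unit vectors x, y
   C. if ⟨x, (M − Â)y⟩ < 10ηN, return M
   D. obtain x', y' from x, y by zeroing every coordinate
      whose square exceeds 1/h
   E. D ← x'y'ᵀ on Ω, 0 elsewhere
   F. M ← clip(M − (ηN/(2p))·D)                    // spectral step
```
*Figure 1: Fitting nonnegative weights on a random support.*

### 3.2 Analysis

**Lemma 3.1.** *With high probability, $\|A-\hat A\|\le3\eta N$.*

*Proof.* We use the following claim twice.

*Claim 1. Let $z_1,\dots,z_N$ be vectors of dimension at most $2N$ with $\|z_i\|^2\le2N$. Let $Q=\lambda I+\sum_iz_iz_i^T$ and $Q'=\lambda I+\frac Nk\sum_{j=1}^kz_{i_j}z_{i_j}^T$, where the $i_j$ are independent and uniform. With high probability, $\frac12Q\preceq Q'\preceq\frac32Q$.*

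The matrices $Q^{-1/2}\big(\frac\lambda kI+\frac Nkz_{i_j}z_{i_j}^T\big)Q^{-1/2}$ have mean $I/k$. Since $Q\succeq\lambda I$, their norms are at most $\frac1k+\frac{2N^2}{k\lambda}\le\frac3{c_0\log n}$. The claim follows from Fact 2.1.

Applying Claim 1 to the columns of $A$ gives
$$CC^T+\lambda I\succeq\tfrac12(AA^T+\lambda I).\tag{2}$$
Now condition on $C$, and apply Claim 1 to the rows of the block matrix $[\,C\ \ A\,]$, which have squared norm at most $2N$. For a unit vector $z$, define
$$g(y)=\|Cy-Az\|^2+\lambda\|y\|^2+\lambda,\qquad g'(y)=\|S(Cy-Az)\|^2+\lambda\|y\|^2+\lambda.$$
These are the quadratic forms of $Q$ and $Q'$ at $(y,-z)$. Hence $\frac12g\le g'\le\frac32g$, for all $y$ and $z$ simultaneously.

The minimizer of $g'$ is $\hat y=(W^TW+\lambda I)^{-1}W^TSAz$, and $C\hat y=\hat Az$. Therefore
$$\|\hat Az-Az\|^2\le g(\hat y)\le2\min g'\le3\min g\overset{(a)}=3\lambda+3\lambda\langle Az,(CC^T+\lambda I)^{-1}Az\rangle\overset{(b)}\le9\lambda.$$
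Here (a) is the formula for the optimal value of ridge regression. Step (b) uses (2) and $A^T(AA^T+\lambda I)^{-1}A\preceq I$. ∎

For the analysis, let $P$ equal $1/p$ on $\Omega$ and $0$ elsewhere, and let $M^*_{uv}=A_{uv}P_{uv}$. Let $J$ be the all-ones matrix. Call a vector **flat** if its norm is at most $1$ and each of its squared coordinates is at most $1/h$.

**Lemma 3.2.** *With high probability, the following hold.*

*(i) $\|M^*-A\|\le\eta N$ and $\|P-J\|\le\eta N$.*

*(ii) Every line contains at most $2k$ positions of $\Omega$, and its sums in $M^*$ and $A$ differ by at most $\eta N$.*

*(iii) For all flat $x$ and $y$, $\sum_{(u,v)\in\Omega}x_u^2y_v^2\le2p$.*

*Proof.* For (i), write each difference as a sum of independent single-entry matrices. Fact 2.2 applies with $\rho=N/k$ and $\sigma^2=N^2/k$, and gives failure probability at most $2Ne^{-3\eta^2k/8}$. The scalar Bernstein inequality with the same parameters, applied to the lines of $M^*-A$ and $P-J$, gives (ii).

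For (iii), an $h\times h$ submatrix contains $ph^2\ge c_0h\log n$ positions of $\Omega$ in expectation. It contains more than $2ph^2$ with probability at most $e^{-ph^2/3}$. There are at most $N^{2h}$ such submatrices, so with high probability none does.

If $x$ is flat, then $(x_u^2)_u$ lies in the polytope $\{a:0\le a_u\le1/h,\ \sum_ua_u\le1\}$. Its vertices are the vectors $\mathbf 1_U/h$ with $|U|\le h$. The bilinear form $\sum_{(u,v)\in\Omega}a_ub_v$ is maximized at a pair of vertices, where it is at most $2ph^2/h^2$. ∎

Condition on Lemmas 3.1 and 3.2 and on the accuracy of the line estimates. The next lemma shows that every step makes progress toward $M^*$.

**Lemma 3.3.** *A line step decreases $\|M-M^*\|_F^2$ by at least $\eta^2N^2/(2k)$. A spectral step decreases it by at least $\eta^2N^2/(2p)$.*

*Proof.* Let $E=M-M^*$ before the step. Let $\tau=2k$ for a line step and $\tau=2p$ for a spectral step. By Lemma 3.2 (ii) and (iii) respectively, $\|D\|_F^2\le\tau$.

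*Claim 1. $\langle D,E\rangle\ge\eta N$, where the inner product is entrywise.*

In a line step, the estimate is within $2\eta N$ of the line sum of $M^*$. So the line sum of $E$ exceeds $\eta N$ in absolute value and has the sign of $D$.

In a spectral step, $\langle D,E\rangle=\langle x',Ey'\rangle$ because $E$ is supported on $\Omega$. Since $\|\hat A-M^*\|\le4\eta N$, we have $\langle x,Ey\rangle\ge6\eta N$. The vector $x-x'$ is supported on a set $U$ of at most $h$ rows. Writing a subscript for restriction to these rows,
$$\|E_U\|\overset{(a)}\le\|P_U\|\overset{(b)}\le\sqrt{hN}+\eta N\le\tfrac52\eta N.$$
Here (a) holds because $|E_{uv}|\le P_{uv}$ everywhere, and (b) compares $P$ with $J$. The same bound holds for the columns supporting $y-y'$. Thus
$$\langle x',Ey'\rangle=\langle x,Ey\rangle-\langle x-x',Ey\rangle-\langle x',E(y-y')\rangle\ge\eta N.$$
This proves the claim.

It follows that
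$$\Big\|E-\frac{\eta N}\tau D\Big\|_F^2\le\|E\|_F^2-\frac{2\eta^2N^2}\tau+\frac{\eta^2N^2}\tau.$$
The entries of $M^*$ lie in $[0,1/p]$, so clipping cannot increase the distance to $M^*$. ∎

*Proof of Theorem 1.5.* Initially, $\|M-M^*\|_F^2\le|\Omega|/p^2\le2N^2/p$. By Lemma 3.3, there are at most $4N/\eta^2$ line steps and at most $4/\eta^2$ spectral steps.

A line step takes $O(k)$ time, including updates to the line sums and to a list of violated lines. Forming the factors of $\hat A$ takes $O(Nk+k^3)=O(Nk^2)$ time. Multiplying by $M-\hat A$ or its transpose then takes $O(Nk)$ time, so a spectral step takes $O(Nk\log n)$ time. The total is $O(N\log^2(n)/\eta^4)$, and $M$ has at most $2kN$ nonzeros.

At termination, the line sums of $M$ and $A$ differ by at most $4\eta N$. By Fact 2.4, with high probability $\|M-\hat A\|\le20\eta N$, and so $\|M-A\|\le23\eta N$. Expanding the squares, the left side of (1) is at most
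$$4\eta N(\|x\|^2+\|y\|^2)+46\eta N\|x\|\|y\|\le27\eta N(\|x\|^2+\|y\|^2).$$

Adding one constant to all coordinates of $x$ and $y$ changes neither side of (1). So we may assume that $\sum_ux_u=-\sum_vy_v$, in which case
$$\sum_{u,v}(x_u-y_v)^2=N(\|x\|^2+\|y\|^2)+2\Big(\sum_ux_u\Big)^2.$$
This gives (1) with error $27\eta=\delta/2$. ∎

In our applications, each row and each column stands for a vertex. We read a nonzero entry of $M$ as a weighted edge between these vertices, merging parallel edges and discarding loops.

## 4 Metrics

Let $d$ be a metric on a set $V$ of $n$ points. Let $L_d$ be its Laplacian, and let $\deg(u)=\sum_vd(u,v)$.

### 4.1 Algorithm

Distances can vary widely, while Theorem 1.5 needs bounded entries. We divide the large distances among copies of the outlying points.

1. Query $O(\log n)$ random points, and let $z$ be the one of least degree.
2. Let $\mu=\deg(z)/n$, and let $q_u=1+\lfloor d(u,z)/\mu\rfloor$ for each $u$.
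3. Let $A$ have a column for each $v\in V$ and $q_u$ identical rows for each $u\in V$, with entries $\dfrac{d(u,v)}{\mu(q_u+q_v)}$.
4. Apply Theorem 1.5 with $\delta=\epsilon/972$, and return the graph $H$ given by $\mu M$.

There are $\sum_uq_u\le2n$ rows. Since $d(u,z)\le\mu q_u$, the triangle inequality puts every entry in $[0,1]$. Reading a row or a column takes one single-source query.

### 4.2 Analysis

**Lemma 4.1.** *If $\sum_u\deg(u)x_u=0$, then $\sum_u\deg(u)x_u^2\le18\langle x,L_dx\rangle$.*

*Proof.* Let $U\subset V$ have at most $n/2$ points, and let $\gamma$ be the weight of its cut. Average the inequality $d(u,v)\le d(u,w)+d(v,w)$ over $w\notin U$, and sum over ordered pairs $u,v\in U$. This gives
$$\sum_{u,v\in U}d(u,v)\le\frac{2|U|}{n-|U|}\gamma\le2\gamma.$$
So $U$ has total degree at most $3\gamma$. Apply Fact 2.3 with $\phi=1/3$. ∎

**Lemma 4.2.** *With high probability, $n\mu q_u\le9\deg(u)$ for all $u$.*

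*Proof.* Let $z^*$ have minimum degree. Since $\deg(u)\le n\,d(u,z^*)+\deg(z^*)$, the average degree is at most $2\deg(z^*)$. At least half the points therefore have degree at most $4\deg(z^*)$, and with high probability so does $z$.

The triangle inequality also gives $n\,d(u,z)\le\deg(u)+\deg(z)$. Hence
$$n\mu q_u\le\deg(z)+n\,d(u,z)\le2\deg(z)+\deg(u)\le9\deg(u).\qquad∎$$

*Proof of Theorem 1.2.* Fix $x\in\mathbb R^V$, shifted so that $\sum_u\deg(u)x_u=0$. Give every copy of $u$ the value $x_u$. In $\mu A$, the rows of $u$ in column $v$ and the rows of $v$ in column $u$ have total weight $d(u,v)$. So the graph given by $\mu A$ has Laplacian exactly $L_d$, and
$$\begin{aligned}|\langle x,(L_H-L_d)x\rangle|&\overset{(a)}\le\delta\mu\sum_{u,v}q_u(x_u-x_v)^2\overset{(b)}\le6\delta n\mu\sum_uq_ux_u^2\\&\overset{(c)}\le54\delta\sum_u\deg(u)x_u^2\overset{(d)}\le\epsilon\langle x,L_dx\rangle.\end{aligned}$$
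Here (a) is Theorem 1.5. Step (b) uses $(x_u-x_v)^2\le2x_u^2+2x_v^2$, together with $\sum_uq_u\le2n$ and $q_v\ge1$. Steps (c) and (d) are Lemmas 4.2 and 4.1. The bounds on queries, time, and edges are those of Theorem 1.5. ∎

### 4.3 Lower bound

*Proof of Theorem 1.3.* Let $\theta=8\epsilon\le1/4$. Split the points into halves $U$ and $U'$, with distance $1$ inside each half. Give each $u\in U$ an independent uniform sign $\sigma_u$. For each $v\in U'$, independently let $d(u,v)=2$ with probability $\frac12+\sigma_u\theta$, and let $d(u,v)=1$ otherwise. All distances lie in $\{1,2\}$, so $d$ is a metric.

*Claim 1. With probability $1-o(1)$, any $(1\pm\epsilon)$-spectral approximation determines all the signs.*

By Hoeffding's inequality and $\theta^2n\ge\sqrt n$, with probability $1-o(1)$ every $u\in U$ has degree within $\theta n/4$ of $5n/4-1+\sigma_u\theta n/2$. The approximation changes each such degree by at most $3\epsilon n/2<\theta n/4$. Comparing with $5n/4-1$ recovers $\sigma_u$.

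*Claim 2. Let $q$ be the largest even integer that is at most $\ln(n)/(40\theta^2)$. An algorithm making at most $q$ queries guesses all the signs with probability $o(1)$.*

We may assume that the algorithm is deterministic. By granting it extra queries, we may also assume that it queries exactly $q$ points of $U'$ and at most $q$ points of $U$.

For each $u\in U$, draw in advance a sequence of $n/2$ independent distances with bias determined by $\sigma_u$. Whenever a new distance from $u$ to $U'$ is exposed, use the next term of this sequence. This produces the same distribution as above.

Call $u$ **balanced** if exactly half of its first $q$ terms equal $2$. These events are independent, and each has probability
$$\binom q{q/2}\Big(\frac14-\theta^2\Big)^{q/2}\ge\frac{e^{-4\theta^2q}}{\sqrt{2q}}\ge n^{-0.36},$$
where we use $q\le\sqrt n\ln n$. So with probability $1-o(1)$, at least $n^{0.6}-q$ balanced points are never queried.

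Of an unqueried point's sequence, the algorithm sees only the first $q$ terms. If the point is balanced, these terms are equally likely under both signs. Given the transcript, the signs of the unqueried balanced points are therefore independent and uniform. This proves Claim 2.

The two claims together show that more than $q=\Omega(\log(n)/\epsilon^2)$ queries are needed. ∎

## 5 Spectral sparsification of kernels

Let $d$ be the shortest-path metric of $G$, scaled so that the shortest edge has length $1$. An upper bound on the diameter within a factor of two, obtained from one search, can serve as $\Phi$. The **scales** are $r=1,2,4,\dots,2^{\ell-1}$, and a pair **has scale $r$** if its distance lies in $(r/2,r]$. Let $L_\kappa$ be the Laplacian of $G_\kappa$. For a large constant $c_1$, set
$$K=\frac{16\beta4^t\ell}\epsilon,\qquad\alpha=12+\Big\lceil\frac{2\ln(6K)}t\Big\rceil,\qquad T=\lceil c_1e^{4t}\log n\rceil,\qquad\delta=\frac\epsilon{36\beta^2(6\alpha)^tT\ell}.$$

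We may assume that $T\ell\le n$. Otherwise, computing all distances and applying Fact 2.5 already meets the claimed bound. In particular, all union bounds below are over polynomially many events.

### 5.1 Algorithm

For each scale $r$, we run $T$ independent trials of the following procedure.

1. **Cluster.** Draw an independent exponential variable $\xi_s$ of rate $1$ for each vertex $s$. Assign each vertex $u$ to the center $s$ that minimizes $\xi_se^{t\,d(u,s)/r}$. Let $C_s$ be the cluster of $s$, and define its **interior** as
$$Z_s=\{u:\ B(u,r)\subseteq C_s\text{ and }d(u,s)\le\alpha r\}.$$
An interior **owns** each pair of scale $r$ that it contains, unless the pair lay in a common interior in an earlier trial at this scale.

2. **Remove a core.** For each nonempty interior $Z$, sample $O(\log n)$ of its vertices. Let $z$ be the sample that maximizes $|B(z,r/8)\cap Z|$, and let $X=Z\setminus B(z,r/4)$. Skip $Z$ if $X$ is empty.

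3. **Fit.** Let $F_r=\beta2^tf(r)$. Define a matrix $A$ on $X\times Z$ as follows. If $Z$ does not own $\{u,v\}$, then $A_{uv}=0$. If it does, then $A_{uv}=\kappa(u,v)/(2F_r)$ when $v\in X$, and $A_{uv}=\kappa(u,v)/F_r$ when $v\notin X$. Apply Theorem 1.5 with parameter $\delta$, and add the graph given by $F_rM$ to the output $H$.

By smoothness, the entries of $A$ lie in $[0,1]$. A pair of scale $r$ cannot lie inside $B(z,r/4)$, so every owned pair has an endpoint in $X$. Hence the graph given by $F_rA$ consists of exactly the pairs owned by $Z$, with their true weights.

### 5.2 Analysis

There are two sources of error: some pairs are never owned, and the owned pairs are only fitted approximately. We bound each by $\epsilon/2$.

Call $u$ **tame at scale $r$** if
$$|B(u,R)|\le K(R/r)^t\,|B(u,2r)|\qquad\text{for all }R\ge2r.$$
The algorithm does not need to know which vertices are tame. We first show that pairs with a non-tame endpoint can be ignored, because they have many two-edge detours.

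**Lemma 5.1.** *Let $L'$ be the Laplacian, with weights $\kappa$, of all pairs that have an endpoint which is not tame at the scale of the pair. Then $L'\preceq\frac\epsilon2L_\kappa$.*

*Proof.* Fix $x$, and let $\mathcal E_u=\sum_{w\ne u}\kappa(u,w)(x_u-x_w)^2$, so that $\sum_u\mathcal E_u=2\langle x,L_\kappa x\rangle$.

Let $\{u,v\}$ have scale $r$, and suppose that tameness of $u$ fails at radius $R$. Then the set $U=B(u,R)\setminus B(u,2r)$ has at least $\frac K2(R/r)^t|B(u,2r)|$ vertices. For $w\in U$, both $d(u,w)$ and $d(v,w)$ lie between $d(u,v)$ and $(4R/r)\,d(u,v)$. Therefore
$$\begin{aligned}\kappa(u,v)(x_u-x_v)^2&\le\frac{2\kappa(u,v)}{|U|}\sum_{w\in U}\big((x_u-x_w)^2+(x_v-x_w)^2\big)\\&\overset{(a)}\le\frac{2\beta(4R/r)^t}{|U|}(\mathcal E_u+\mathcal E_v)\overset{(b)}\le\frac{4\beta4^t}K\Big(\frac{\mathcal E_u}{|B(u,r)|}+\frac{\mathcal E_v}{|B(v,r)|}\Big).\end{aligned}$$
Here (a) is by smoothness. Step (b) uses the bound on $|U|$ and the fact that $B(u,2r)$ contains both $B(u,r)$ and $B(v,r)$.

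Each vertex $u$ lies in at most $|B(u,r)|$ pairs of scale $r$. So one scale contributes at most $(8\beta4^t/K)\langle x,L_\kappa x\rangle=\frac\epsilon{2\ell}\langle x,L_\kappa x\rangle$. Sum over the $\ell$ scales. ∎

**Lemma 5.2.** *Let $u$ be tame at scale $r$, and let $d(u,v)\le r$. In each trial at scale $r$, the vertices $u$ and $v$ lie in a common interior with probability at least $e^{-4t}/2$.*

*Proof.* Let $w_s=e^{-t\,d(u,s)/r}$ and $w=\sum_sw_s$. Say that $s$ **wins** if $e^{4t}\xi_s/w_s<\xi_{s'}/w_{s'}$ for all $s'\ne s$. At most one vertex wins. Since $\xi_s/w_s$ is exponential with rate $w_s$,
$$\mathrm P[s\text{ wins}]=\frac{e^{-4t}w_s}{e^{-4t}w_s+w-w_s}\ge e^{-4t}\frac{w_s}w.\tag{3}$$

*Claim 1. If $s$ wins and $d(u,s)\le(\alpha-1)r$, then $u,v\in Z_s$.*

Replacing $u$ by a vertex of $B(u,2r)$ changes each score $\xi_{s'}e^{t\,d(u,s')/r}$ by a factor of at most $e^{2t}$ in either direction. So $s$ still has the smallest score, and $B(u,2r)\subseteq C_s$. This ball contains $B(u,r)$ and $B(v,r)$. Both $u$ and $v$ are also within $\alpha r$ of $s$.

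*Claim 2. The vertices $s$ with $d(u,s)>(\alpha-1)r$ have total weight at most $w/2$.*

We have $|B(u,2r)|\le e^{2t}w$. Group these vertices into shells $(j-1)r<d(u,s)\le jr$, for integers $j\ge\alpha$. Their total weight is at most
$$\sum_{j\ge\alpha}|B(u,jr)|\,e^{-t(j-1)}\overset{(a)}\le Kw\sum_{j\ge\alpha}\big(je^{3-j}\big)^t\overset{(b)}\le3Kw\,e^{-\alpha t/2}\overset{(c)}\le\frac w2.$$
Here (a) is by tameness. Step (b) uses $je^{3-j}\le e^{-j/2}$ for $j\ge12$ and sums a geometric series. Step (c) is by the choice of $\alpha$.

Summing (3) over the vertices within $(\alpha-1)r$ of $u$ proves the lemma. ∎

The error in Theorem 1.5 is measured against uniform weights on $X\times Z$. These include very close pairs, whose kernel values may be tiny if $f$ is increasing. Removing the core lets us charge such pairs to longer ones.

**Lemma 5.3.** *With high probability, for every interior $Z$ at every scale $r$, and every $x$,*
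$$F_r\sum_{u\in X,\,v\in Z}(x_u-x_v)^2\le18\beta^2(6\alpha)^t\sum_{\{u,v\}\subseteq Z}\kappa(u,v)(x_u-x_v)^2.$$

*Proof.* Call $u\in Z$ **crowded** if $B(u,r/16)$ contains more than half of $Z$.

*Claim 1. With high probability, no vertex of $X$ is crowded.*

Suppose some $u_0$ is crowded. With high probability, one of the samples lies in $B(u_0,r/16)$. The ball of radius $r/8$ around that sample contains more than half of $Z$, and hence so does $B(z,r/8)$. It follows that $B(z,r/8)$ meets $B(u,r/16)$ for every crowded $u$. Thus $d(u,z)\le3r/16$, and $u\notin X$.

Call a pair in $Z$ **long** if its distance exceeds $r/32$.

*Claim 2. The sum $\sum_{u\in X,v\in Z}(x_u-x_v)^2$ is at most $18$ times the sum of $(x_u-x_v)^2$ over unordered long pairs.*

Suppose $(u,v)\in X\times Z$ is not long. By Claim 1, the set $U=Z\setminus B(u,r/16)$ contains at least half of $Z$. For $w\in U$, both $(u,w)$ and $(v,w)$ are long, and
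$$(x_u-x_v)^2\le\frac4{|Z|}\sum_{w\in U}\big((x_u-x_w)^2+(x_v-x_w)^2\big).$$
An ordered long pair appears at most $|Z|$ times in the role of $(u,w)$, at most $|Z|$ times in the role of $(v,w)$, and at most once on its own account. Its total coefficient is at most $4+4+1=9$. This proves the claim.

Finally, a long pair has distance in $(r/32,2\alpha r]$, and $\max\{32,2\alpha\}\le3\alpha$. By smoothness, $F_r\le\beta^2(6\alpha)^t\kappa(u,v)$ for every long pair. ∎

*Proof of Theorem 1.4.* By Lemma 5.2 and the choice of $T$, with high probability every pair with a tame endpoint is owned. No pair is owned twice. Let $L_0$ be the Laplacian of the owned pairs. By Lemma 5.1,
$$(1-\epsilon/2)L_\kappa\preceq L_0\preceq L_\kappa.$$
There are $T\ell$ trials, and the interiors within a trial are disjoint. Theorem 1.5 and Lemma 5.3 therefore give
$$|\langle x,(L_H-L_0)x\rangle|\le T\ell\cdot18\delta\beta^2(6\alpha)^t\langle x,L_\kappa x\rangle=\frac\epsilon2\langle x,L_\kappa x\rangle.$$
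So $H$ is a $(1\pm\epsilon)$-spectral approximation of $G_\kappa$.

We now bound the cost of a trial. The center of $u$ minimizes $d(u,s)+(r/t)\ln\xi_s$. One run of Dijkstra's algorithm, with initial labels $(r/t)\ln\xi_s$, finds all the clusters and the distances to their centers. A second run finds the distance from each vertex to the complement of its cluster. It initializes each vertex with the length of its shortest edge leaving the cluster, and then searches within clusters. These two runs determine the interiors.

If $u\in Z_s$, then every shortest path from $u$ of length at most $r$ stays in $B(u,r)\subseteq C_s$. So a search from $u$ in the induced subgraph $G[C_s]$ finds exactly $B(u,r)$, with the true distances. One such search handles one sample in step 2, or one row or column of $A$ in step 3. Ownership of a pair is tested in $O(T)$ time from the stored labels of earlier trials.

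The clusters are disjoint, so one search in every cluster costs $O(m\log n)$ in total. By Theorem 1.5, all trials together take time
$$O\left(T\ell\log^2(n)\Big(\frac{Tm}{\delta^2}+\frac n{\delta^4}\Big)\right)=\beta^{O(1)}\alpha^{O(t)}\,\tilde O\Big(\frac m{\epsilon^2}+\frac n{\epsilon^4}\Big).$$
This is the claimed bound, since $\alpha=O(1+\log(\beta\ell/\epsilon)/t)$.

The graph $H$ has $\beta^{O(1)}\alpha^{O(t)}\tilde O(n/\epsilon^2)$ edges. To reduce this number, first delete all edges lighter than $\epsilon f(1)/(\beta\Phi^t)$. Each such edge is lighter than $\epsilon$ times its kernel value, so the deleted edges have Laplacian at most $\epsilon L_\kappa$. The remaining weights are bounded by the degrees of $H$, so the logarithm of their ratio is $O(t\ell+\log(\beta n/\epsilon))$. Fact 2.5 now leaves $O(n\log(n)/\epsilon^2)$ edges within the same time bound. Dividing $\epsilon$ by a constant completes the proof. ∎

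### 5.3 Dependence on the smoothness

Roditty and Vassilevska Williams [25] showed that distinguishing unweighted graphs of diameter $2$ from those of diameter $3$ in $O(m^{2-\gamma})$ time, for any $\gamma>0$, would refute the Strong Exponential Time Hypothesis (SETH).

**Proposition 5.4.** *Assuming SETH for randomized algorithms, no algorithm computes $(1\pm1/3)$-spectral approximations for all $(1,t)$-smooth kernels on unweighted graphs in $2^{o(t)}m^{1+o(1)}$ time.*

*Proof.* Take $f(a)=a^t$ with $t=\lceil\log_{3/2}(3n)\rceil$. If the diameter is $2$, every degree in $G_\kappa$ is at most $n2^t\le3^t/3$. If the diameter is $3$, some degree is at least $3^t$. The degrees of a $(1\pm1/3)$-approximation distinguish the two cases, and $2^{o(t)}=n^{o(1)}$. ∎
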